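# The SR retraction on the symplectic Stiefel manifold: sharp growth in the unit ball, pivoting, and randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SR retraction of Gao, Son, and Stykel on the manifold of $2n\times 2k$ symplectic matrices is defined for every tangent vector of spectral norm less than one. We determine how large its values can be. For all $2\le k\le n$ and $0<r<1$, the worst factor by which a step of spectral norm at most $r$ multiplies the spectral norm of the iterate is, up to absolute constants,
$$k^{\gamma}/\sqrt{1-r^2},\qquad \gamma=\tfrac1\pi\arcsin r^2 .$$
The lower bound holds for every normalization of the SR decomposition. For fixed $r$ and large $k$, complete pivoting still allows growth of order $(k/\log k)^\gamma$. On the other hand, every such step has an ordering of the column pairs for which the growth is bounded in terms of $r$ alone. We also give a randomized SR retraction whose growth on any fixed step is $O((1-r^2)^{-2})$ with probability at least $1-2\mathrm e^{-\sqrt k}$.

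## 1. Introduction

Symplectic eigenvalue problems and model reduction of Hamiltonian systems lead to minimization over the *symplectic Stiefel manifold*
$$\mathrm{Sp}(2k,2n)=\{X\in\mathbb R^{2n\times 2k}\;:\;X^TJ_{2n}X=J_{2k}\},$$
where $J_{2n}$ represents the standard symplectic form. A Riemannian method for such a problem moves from $X$ along a tangent vector $Z$ and returns to the manifold by a retraction. Cayley and quasi-geodesic retractions were constructed in [9], and a polar retraction is studied in [15].

Gao, Son, and Stykel [10] introduced the *SR retraction* $\mathcal R^{\rm SR}_X(Z)$, the symplectic factor in a normalized SR decomposition of $X+Z$. It restores the constraint at every step, and it kept the iterates closest to the manifold in their experiments. They proved that it exists whenever $Z$ has spectral norm less than one [10, Theorem 3.8]. This radius does not depend on the dimensions.

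Since the manifold is unbounded, existence gives no control over the size of the new iterate. We therefore ask whether their theorem can be strengthened to a dimension-free bound on the *growth factor*
$$\Gamma(k,n,r)=\sup\left\{\frac{\|\mathcal R_X^{\rm SR}(Z)\|}{\|X\|}\;:\;X\in \mathrm{Sp}(2k,2n),\ Z\in \mathrm T_X\mathrm{Sp}(2k,2n),\ \|Z\|\le r\right\},$$
where $0<r<1$ and $\|\cdot\|$ is the spectral norm. The polar retraction does satisfy such a bound, see Remark 3.6.

The closest results on the SR decomposition are those of Faßbender and Rozložník [6], who estimate the extreme singular values of its factors through principal submatrices of the skew-symmetric Gram matrix, and of Faßbender, Rozložník, and Singer [7], who find nearly optimal scalings. Complete pivoting for the underlying skew-symmetric factorization is treated in [2, 3]. For the block LU factorization, Feischl [8] proved a bound $O(k^{1/2-\delta})$ for bounded matrices with uniformly invertible leading submatrices, and Gantumur [11] obtained it with an explicit exponent. These two results cover more matrices than we need, and they yield some exponent below $1/2$ here. To our knowledge, the optimal exponent for the SR retraction has not been determined, nor has the effect of scaling and pivoting on it.

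In this paper, we show in Theorem 3.5 that
$$\frac13\,\frac{k^{\gamma}}{\sqrt{1-r^2}}\;\le\;\Gamma(k,n,r)\;\le\;5\,\frac{k^{\gamma}}{\sqrt{1-r^2}},\qquad \gamma=\frac{\arcsin r^2}{\pi},$$
for all $2\le k\le n$ and $0<r<1$. Hence no ball of fixed radius carries a dimension-free bound, and the radius has to shrink like $(\log k)^{-1/2}$. The example is explicit and works for all normalizations of the SR decomposition at once. Theorem 4.1 shows that complete pivoting does not lower the exponent either.

We then give two ways of removing the dependence on $k$. By Theorem 4.3, a good ordering of the column pairs always exists. By Theorem 5.1, one random orthosymplectic rotation of the columns suffices with high probability.

Several ideas are borrowed. Testing a basis with sign changes, and building examples from power weights, are classical in the theory of conditional bases [1, 13, 17]. The recursive use of the paving theorem [12] follows an argument for triangular truncation that Oswald and Zhou attribute to Kashin [14, Theorem 3]. Our problem is nonlinear and needs in addition a contraction estimate for Schur complements. Random rotation is a known substitute for pivoting in Gaussian elimination, see [18] for polynomial growth bounds for general matrices.

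Section 2 collects the facts about the SR retraction that we use. Section 3 determines the growth factor and shows that a line search can accept the bad steps. Section 4 is devoted to pivoting and Section 5 to randomization. Section 6 concludes. All results refer to exact arithmetic.

**Notation.** We apply the perfect shuffle to rows and columns once and for all, so that $J_{2n}=I_n\otimes J_2$ with $J_2=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. This changes no norms. Columns $2j-1$ and $2j$ form the $j$-th *pair*, and a *pair permutation* is a matrix $P_0\otimes I_2$ with $P_0$ a permutation matrix. Unless stated otherwise, block triangularity refers to $2\times2$ blocks.

For $Y\in\mathbb R^{2n\times 2k}$, we put $Y^+=J_{2k}^TY^TJ_{2n}$. Then $(YW)^+=W^+Y^+$, $(Y^+)^+=Y$, and $\|Y^+\|=\|Y\|$. For a $2\times2$ matrix, $Y^+$ is the adjugate. A square matrix is *skew-Hamiltonian* if $A^+=A$, and its diagonal $2\times 2$ blocks are then multiples of $I_2$. A symplectic matrix with orthonormal columns is *orthosymplectic*. Finally, $\|\cdot\|_F$ is the Frobenius norm, $\mathcal W(T)$ is the complex numerical range of $T$, $\mathbf 1$ is the vector of ones, and $N_p$ is the $p\times p$ upper shift matrix.

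## 2. The SR retraction in the unit ball

A matrix $X$ is symplectic if and only if $X^+X=I$, which implies $\|X\|\ge1$. A matrix $Z$ is tangent at $X$ if and only if $X^+Z+Z^+X=0$.

By an *SR decomposition* of $Y$ we mean any factorization $Y=SR$ with $S\in\mathrm{Sp}(2k,2n)$ and $R$ block upper triangular. It is *normalized* if each diagonal block of $R$ has the form $\operatorname{diag}(a,\pm a)$ with $a>0$. The normalized decomposition is unique when it exists, and we denote its symplectic factor by $\mathrm{sf}(Y)$. The retraction of [10] is $\mathcal R^{\rm SR}_X(Z)=\mathrm{sf}(X+Z)$.

Throughout the paper,
$$0<r<1,\qquad \varepsilon=r^2,\qquad \eta=1-\varepsilon,\qquad \gamma=\tfrac1\pi\arcsin\varepsilon .$$
If $Z$ is tangent at $X$ and $\|Z\|\le r$, then $Y=X+Z$ satisfies $\|Y\|\le 2\|X\|$ and
$$A:=Y^+Y=I+Z^+Z,\qquad A^+=A,\qquad \|A-I\|\le\varepsilon. \tag{1}$$
The following standard lemma shows that Schur complements inherit the last inequality.

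**Lemma 2.1.** *Let $F=\left[\begin{smallmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{smallmatrix}\right]$ be a complex matrix with square diagonal blocks, and let $|z|\,\|F\|<1$. The Schur complement of the first block in $I+zF$ is $I+z\Phi_F(z)$, where*
$$\Phi_F(z)=F_{22}-zF_{21}(I+zF_{11})^{-1}F_{12}$$
*is holomorphic and satisfies $\|\Phi_F(z)\|\le\|F\|$.*

*Proof.* Only the bound for $z\ne0$ needs proof. Given $y$, let $x=-z(I+zF_{11})^{-1}F_{12}y$. Then $zF$ maps $(x,y)$ to $(-x,z\Phi_F(z)y)$. Therefore
$$\|x\|^2+|z|^2\|\Phi_F(z)y\|^2\le |z|^2\|F\|^2(\|x\|^2+\|y\|^2)\le\|x\|^2+|z|^2\|F\|^2\|y\|^2. \qquad\square$$

Next, we describe the inverse of the triangular factor.

**Lemma 2.2.** *In the setting of (1), let $Y=SR$ be the normalized SR decomposition and $V=R^{-1}$. Let $A_j$ be the leading $2j\times2j$ submatrix of $A$.*

1. *The diagonal blocks of $R$ are $\sqrt{d_j}\,I_2$ with $\eta\le d_j\le 2$.*
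2. *The matrix $V^TAV$ is block lower triangular with diagonal blocks $I_2$. Every column of $V$ has norm at most $\eta^{-1/2}$.*
3. *The $j$-th pair of $V$ is $\sqrt{d_j}$ times the last pair of $A_j^{-1}$, extended by zeros.*

*Proof.* The decomposition exists by [10, Proposition 3.5 and Theorem 3.8]. We have $A=R^+R$, and $R^+$ is block lower triangular. Hence the Schur complement of $A_{j-1}$ in $A_j$ is $R_{jj}^+R_{jj}=d_jI_2$ with $d_j=\det R_{jj}$. Lemma 2.1 gives $|d_j-1|\le\varepsilon$, which proves the first assertion. The other two follow from $AV=R^+$ and from $v^TAv\ge\eta\|v\|^2$. $\square$

Since $S=YV$, we obtain
$$\|\mathcal R^{\rm SR}_X(Z)\|\le 2\|X\|\,\|V\|. \tag{2}$$

## 3. Growth of the SR retraction

Both bounds rest on the function
$$g_\theta(w)=\Bigl(\frac{1+w}{1-w}\Bigr)^{\theta},\qquad 0<\theta<1.$$
It maps the open unit disk conformally onto the open sector $|\arg z|<\pi\theta/2$, and $g_\theta(0)=1$.

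### 3.1. Upper bound

We use three known results.

- *Von Neumann's inequality.* If $\|T\|\le1$ and $f$ is holomorphic in the unit disk and continuous on its closure, then $\|f(T)\|\le\sup|f|$.
- *The Carathéodory–Fejér theorem*, see [16]. For $g$ holomorphic near $0$, there is a function $h$ holomorphic in the unit disk with $h-g=O(w^k)$ and $\sup|h|=\|g(N_k)\|$.
- *The Crouzeix–Palencia theorem* [4]. If $f$ is holomorphic near $\mathcal W(T)$, then $\|f(T)\|\le(1+\sqrt2)\max_{\mathcal W(T)}|f|$.

**Lemma 3.1.** *Let $0<\theta<1$. If $(T-I)^k=0$ and $\mathcal W(T)\subset\{z\ne0:|\arg z|\le\pi\theta/2\}$, then $\|T\|\le2(1+\sqrt2)k^\theta$.*

*Proof.* By increasing $\theta$ slightly and passing to the limit afterwards, we may assume that $\mathcal W(T)$ lies in the open sector. Let $h$ be the Carathéodory–Fejér interpolant of $g_\theta$, and put $f=h\circ g_\theta^{-1}$. Then $f(z)-z=O((z-1)^k)$, so $f(T)=T$. Consequently,
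$$\|T\|\le(1+\sqrt2)\|g_\theta(N_k)\|.$$
Von Neumann's inequality gives $\|(I+N_k)^\theta\|\le2^\theta$. Summing the first $k$ Taylor coefficients of $(1-w)^{-\theta}$, and writing $\mathsf G$ for Euler's gamma function, we get
$$\|(I-N_k)^{-\theta}\|\le\frac{\mathsf G(k+\theta)}{\mathsf G(k)\,\mathsf G(1+\theta)}.$$
Log-convexity of $\mathsf G$ yields $\mathsf G(k+\theta)\le k^\theta\mathsf G(k)$. Together with $\mathsf G(2)=1$ and $\mathsf G(3)=2$, it also yields $\mathsf G(1+\theta)\ge2^{\theta-1}$. Thus $\|g_\theta(N_k)\|\le2k^\theta$. $\square$

**Proposition 3.2.** *For all $1\le k\le n$ and $0<r<1$, we have $\Gamma(k,n,r)\le5k^\gamma/\sqrt\eta$.*

*Proof.* By (1), $\mathcal W(A)$ lies in the disk $|z-1|\le\varepsilon$, and hence in $\{z\neq0:|\arg z|\le\pi\gamma\}$. The numerical range of the congruent matrix $T=V^TAV$ lies in the same sector. By Lemma 2.2, $(T-I)^k=0$. Lemma 3.1 with $\theta=2\gamma$ gives
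$$\eta\|V\|^2\le\max_{\|x\|=1}x^TTx\le2(1+\sqrt2)k^{2\gamma}.$$
The claim follows from (2). $\square$

### 3.2. Lower bound

To treat all normalizations together, we work with a quantity that does not depend on them. Let $M\in\mathbb R^{m\times m}$ satisfy $\|M-I\|<1$. Denote by $M^{[j]}$ the inverse of its leading $j\times j$ submatrix, extended by zeros to size $m\times m$, with $M^{[0]}=0$. Define
$$\mu(M)=\max_{s\in\{\pm1\}^m}\Bigl\|\sum_{j=1}^m s_j\bigl(M^{[j]}-M^{[j-1]}\bigr)\Bigr\|.$$

We now realize $M=I+F$ by a tangent vector. For $m\times m$ matrices, write
$$C\boxplus D=C\otimes\operatorname{diag}(1,0)+D\otimes\operatorname{diag}(0,1),$$
so that $(C\boxplus D)^+=D^T\boxplus C^T$. Let $2m\le k\le n$ and $\|F\|\le r^2$, and let $X\in\mathrm{Sp}(2k,2n)$ be orthosymplectic. Put
$$B=(rI)\boxplus(F/r),\qquad H=\begin{bmatrix}0&-B^+&0\\B&0&0\\0&0&H'\end{bmatrix},\qquad Z=XH, \tag{3}$$
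where $H'$ is any matrix of order $2k-4m$ with $(H')^+=-H'$ and $\|H'\|\le r$. Then $H^+=-H$, so $Z$ is tangent at $X$, and $\|Z\|=r$. Since $B^+B=BB^+=F^T\boxplus F$, the matrix $Y=X+Z$ satisfies
$$Y^+Y=I-H^2=\operatorname{diag}\bigl(M^T\boxplus M,\;M^T\boxplus M,\;I-(H')^2\bigr). \tag{4}$$

**Lemma 3.3.** *Let $Y=X+Z$ be as in (3), and let $P$ be a pair permutation that keeps the first $m$ pairs in their relative order. Then every SR decomposition $YP=SR$ satisfies $\|S\|^2\ge\mu(M)$.*

*Proof.* If $W^+W$ is invertible, the symplectic projector $W(W^+W)^{-1}W^+$ depends only on the column space of $W$. Let $\Pi_j$ be this projector for the first $j$ pairs of $Y$, with $\Pi_0=0$. Let $S_l$ be the $l$-th pair of $S$. The first $l$ pairs of $S$ and of $YP$ span the same space, whose projector is therefore $S_1S_1^++\dots+S_lS_l^+$.

Suppose that $P$ moves pair $j\le m$ to position $l$. By the block structure in (4), the projectors for the first $l$ and the first $l-1$ pairs of $YP$ are $\Pi_j+\Pi'$ and $\Pi_{j-1}+\Pi'$. Here $\Pi'$ is the projector for those preceding pairs whose original index exceeds $m$. Hence $\Pi_j-\Pi_{j-1}=S_lS_l^+$. For any signs $s_j$, it follows that
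$$\sum_{j=1}^ms_j(\Pi_j-\Pi_{j-1})=S\Lambda S^+$$
with $\Lambda$ diagonal and $\|\Lambda\|=1$. This matrix has norm at most $\|S\|^2$.

Let $\tilde X$ and $\tilde Y$ consist of the first $m$ pairs of $X$ and $Y$. Then $\|\tilde X\|=1$ and $\tilde X^+\tilde Y=\tilde Y^+\tilde X=I$. With (4), this gives
$$\tilde X^+\Pi_j\tilde X=(M^{[j]})^T\boxplus M^{[j]},\qquad 0\le j\le m.$$
Multiplying the signed sum by $\tilde X^+$ and $\tilde X$ completes the proof. $\square$

It remains to find a matrix near the identity for which $\mu$ is large.

**Lemma 3.4.** *For every $p\ge1$ and $0<\varepsilon<1$, there is $M\in\mathbb R^{p\times p}$ such that*
$$\|M-I\|\le\varepsilon,\qquad \mu(M)\ge\frac{1}{1-\varepsilon^2}\Bigl(\frac{p+1}{2}\Bigr)^{\theta},\qquad\theta=\frac2\pi\arcsin\varepsilon .$$

*Proof.* Let $\alpha=\arcsin\varepsilon$, $T=g_\theta(N_p)$, and $G=(T+T^T)/2$. The matrix $T$ is real, upper triangular, and Toeplitz. Since $g_\theta$ belongs to the Hardy space $H^1$,
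$$x^*Tx=\frac1{2\pi}\int_{-\pi}^{\pi}g_\theta(\mathrm e^{\mathrm it})\Bigl|\sum_jx_j\mathrm e^{-\mathrm ijt}\Bigr|^2\,\mathrm dt,\qquad x\in\mathbb C^p.$$
The boundary values of $g_\theta$ have argument $\pm\alpha$ almost everywhere. Hence $G$ is positive definite and $|\operatorname{Im}x^*Tx|\le\tan\alpha\cdot x^*Gx$.

Let $C$ be the upper triangular Cholesky factor with $C^TC=G/\cos^2\alpha$, and define
$$M=C^{-T}TC^{-1}.$$
Then $M=\cos^2\alpha\,(I+K)$ with $K$ skew-symmetric and $\|K\|\le\tan\alpha$. Consequently,
$$\|M-I\|^2\le\sin^4\alpha+\cos^4\alpha\tan^2\alpha=\varepsilon^2.$$

As $M=C^{-T}\cdot TC^{-1}$ is an LU factorization, we have $M^{[j]}=CT^{-1}\operatorname{diag}(I_j,0)C^T$. Take $\Sigma=\operatorname{diag}((-1)^j)$ and $W=CT^{-1}\Sigma$. Then $\mu(M)\ge\|WC^T\|$. The identities $\Sigma N_p\Sigma=-N_p$ and $g_\theta(-w)=1/g_\theta(w)$ imply $\Sigma T^{-1}\Sigma=T$. Therefore
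$$W^TW=\frac{\Sigma T^{-T}GT^{-1}\Sigma}{\cos^2\alpha}=\frac{\Sigma(T^{-T}+T^{-1})\Sigma}{2\cos^2\alpha}=C^TC,$$
and so $\|WC^T\|=\|C\|^2=\|G\|/(1-\varepsilon^2)$.

Finally, $\|G\|\ge\mathbf 1^TT\mathbf 1/p$, and $\mathbf 1^TT\mathbf 1$ is the coefficient of $w^{p-1}$ in
$$\frac{g_\theta(w)}{(1-w)^2}=\frac{(1+w)^\theta}{1-w}\,(1-w)^{-1-\theta}.$$
The coefficients of $(1+w)^\theta-1$ start with $\theta>0$, alternate in sign, and decrease in modulus. Thus every coefficient of $(1+w)^\theta/(1-w)$ is at least one. Comparing with $(1-w)^{-2-\theta}$ gives
$$\|G\|\ge\prod_{j=2}^p\Bigl(1+\frac\theta j\Bigr)\ge\prod_{j=2}^p\Bigl(1+\frac1j\Bigr)^{\theta}=\Bigl(\frac{p+1}2\Bigr)^\theta. \qquad\square$$

We can now state the main result.

**Theorem 3.5.** *Let $2\le k\le n$ and $0<r<1$. At every orthosymplectic $X\in\mathrm{Sp}(2k,2n)$, there is a tangent vector $Z$ with $\|Z\|=r$ such that every SR decomposition $X+Z=SR$ satisfies $\|S\|\ge k^\gamma/(3\sqrt{1-r^2})$. Moreover,*
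$$\frac13\,\frac{k^\gamma}{\sqrt{1-r^2}}\le\Gamma(k,n,r)\le5\,\frac{k^\gamma}{\sqrt{1-r^2}}.$$

*Proof.* Use (3) with $H'=0$ and the matrix of Lemma 3.4 of order $m=\lfloor k/2\rfloor$. We have $(m+1)/2\ge k/4$, $2\gamma<1$, and $1-\varepsilon^2\le2\eta$. Lemma 3.3 therefore gives $\|S\|^2\ge k^{2\gamma}/(8\eta)$. The upper bound is Proposition 3.2. $\square$

**Remark 3.6.** Since $r^2/\pi\le\gamma\le r^2/2$, the growth factor stays bounded along radii $r_k\in(0,1)$ as $k\to\infty$ if and only if $r_k=O((\log k)^{-1/2})$.

Other retractions need no such restriction. By (1) and the binomial series, the polar retraction $YA^{-1/2}$ has norm at most $2\|X\|/\sqrt{1-r^2}$. At an orthosymplectic point, the matrix $S_{X,Z}$ in the Cayley formula of [10, Section 3.1] has norm at most $2r$. The Cayley retraction there has norm at most $(1+r)/(1-r)$.

### 3.3. Steps accepted by the line search

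One might expect a line search to reject these steps. The next result shows that it need not, even for the nearest symplectic matrix problem with bounded data. Condition (5) is the test applied to a unit trial step in the first iteration of [10, Algorithm 4] with the Euclidean metric.

**Proposition 3.7.** *Let $0<r<1$, $0<\beta<1/2$, and $\kappa=(1-2\beta)\varepsilon\eta/64$. Let $1/\kappa\le k\le n$, and let $X_0\in\mathrm{Sp}(2k,2n)$ be orthosymplectic. There is $W\in\mathbb R^{2n\times2k}$ with $\|W\|\le2$ for which the following holds. In the Euclidean metric, the Riemannian gradient of $f(X)=\frac12\|X-W\|_F^2$ at $X_0$ has spectral norm $r$, and $X_1=\mathcal R^{\rm SR}_{X_0}(-\operatorname{grad}f(X_0))$ satisfies*
$$f(X_1)\le f(X_0)-\beta\|\operatorname{grad}f(X_0)\|_F^2 \tag{5}$$
*as well as $\|X_1\|\ge(\kappa k/2)^\gamma$.*

*Proof.* Use (3) with the matrix of Lemma 3.4 of order $m=\lfloor\kappa k\rfloor$ and with $H'=I_{k-2m}\otimes rN_2$. Put $W=X_0+Z$. Since $Z$ is tangent, $\operatorname{grad}f(X_0)=-Z$. The bound on $\|X_1\|$ follows from Lemmas 3.3 and 3.4.

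Because $(H')^2=0$, equation (4) shows that $X_1-W=W(V-I)$ has at most $4m$ nonzero columns. By Lemma 2.2, each has norm at most $4\eta^{-1/2}$. Also, $\|Z\|_F^2\ge k\varepsilon$. Hence
$$f(X_1)\le\frac{32m}{\eta}\le\Bigl(\frac12-\beta\Bigr)k\varepsilon\le\Bigl(\frac12-\beta\Bigr)\|Z\|_F^2,$$
which is (5). $\square$

## 4. Pivoting

Theorem 3.5 rules out any improvement by scaling. We now allow the columns to be processed in another order.

### 4.1. Complete pivoting

At each stage, complete pivoting [2, 3] finds an entry of largest modulus in the current Schur complement of $Y^TJ_{2n}Y$. The two columns that index this entry become the next pair. We modify the example of Lemma 3.4 so that all diagonal entries of all its Schur complements are almost equal. A small scaling then dictates the pivot order.

**Theorem 4.1.** *For each $0<r<1$, there are $c(r)>0$ and $k_0(r)$ with the following property. For $k_0(r)\le k\le n$ and every orthosymplectic $X\in\mathrm{Sp}(2k,2n)$, there is a tangent vector $Z$ with $\|Z\|=r$ such that every SR decomposition of $X+Z$ with complete pivoting has*
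$$\|S\|\ge c(r)\Bigl(\frac{k}{\log k}\Bigr)^{\gamma}.$$
*This holds for every normalization and every way of breaking ties.*

*Proof.* Put
$$\varepsilon_0=\varepsilon-\frac1k,\qquad q=\Bigl\lceil\frac{\log(4k^2)}{\log(1/\varepsilon)}\Bigr\rceil,\qquad p=\Bigl\lfloor\frac k{2q}\Bigr\rfloor,\qquad m=pq,$$
and take $k$ so large that $\varepsilon_0>0$ and $p\ge1$. Let $M_0=I+F_0$ be the matrix of Lemma 3.4 for $p$ and $\varepsilon_0$. Let $C_q$ be the cyclic shift $e_s\mapsto e_{s+1}$ of order $q$. Define
$$\hat F=F_0\otimes C_q,\qquad \hat M=I+\hat F,\qquad D=\operatorname{diag}(1-i/k^2)_{i=1}^m,\qquad M=D\hat M.$$
Then $\|M-I\|\le\|D-I\|+\varepsilon_0\le\varepsilon$. We use this $M$ in (3) with $H'=0$.

First, we examine the Schur complements. Fix $0\le j<m$, and write the Schur complement of the leading $j\times j$ block of $I+z\hat F$ as $I+\Psi(z)$. By Lemma 2.1, $\Psi$ is holomorphic for $|z|<1/\varepsilon_0$, and $\|\Psi(z)\|\le|z|\varepsilon_0$.

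Let $\zeta=\mathrm e^{2\pi\mathrm i/q}$ and $\Omega=I_p\otimes\operatorname{diag}(1,\zeta,\dots,\zeta^{q-1})$. Then $\Omega\hat F\Omega^{-1}=\zeta\hat F$, so $\Psi(\zeta z)$ and $\Psi(z)$ are diagonally similar. Each diagonal entry of $\Psi$ is therefore invariant under $z\mapsto\zeta z$. As it vanishes at $0$, it vanishes there to order at least $q$. The Schwarz lemma gives
$$|\Psi_{ii}(1)|\le\varepsilon_0^q\le\frac1{4k^2}.$$

The corresponding Schur complement of $M$ is $I+\Psi(1)$ multiplied from the left by the trailing part of $D$. Its diagonal entries lie within $1/(4k^2)$ of those of $D$. Hence they decrease strictly and exceed $1-1/k$. Its other entries have modulus at most $\varepsilon_0<1-1/k$. So its first entry is the unique one of largest modulus.

Second, we determine the pivot order. By (4), $Y^TJ_{2n}Y$ has three diagonal blocks. The first two equal $M\otimes e_1e_2^T-M^T\otimes e_2e_1^T$, and the third is $J_{2k-4m}$. Eliminating leading pairs in one of the first two blocks replaces $M$ there by its Schur complement and leaves the other blocks unchanged. By induction, complete pivoting always takes the next pair of the first block, the next pair of the second block, or a pair of the third block. An interchange within a pair can be absorbed into $R$. Lemma 3.3 thus applies and gives $\|S\|^2\ge\mu(M)$.

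Finally, we estimate $\mu(M)$. Since $M^{[j]}=\hat M^{[j]}D^{-1}$ and $\|D\|\le1$, we have $\mu(M)\ge\mu(\hat M)$. Since $C_q\mathbf 1=\mathbf 1$,
$$\hat M^{[iq]}(x\otimes\mathbf 1)=(M_0^{[i]}x)\otimes\mathbf 1,\qquad 0\le i\le p.$$
Choosing signs that are constant on consecutive groups of $q$ indices, we get $\mu(\hat M)\ge\mu(M_0)$. With $\gamma_0=\frac1\pi\arcsin\varepsilon_0$, Lemma 3.4 now yields
$$\|S\|^2\ge\Bigl(\frac{k}{4q}\Bigr)^{2\gamma_0}.$$
For fixed $r$, we have $q=O(\log k)$ and $\gamma-\gamma_0=O(1/k)$, and the claim follows. $\square$

### 4.2. The best ordering

Although complete pivoting can miss it, a good ordering always exists. We use the paving theorem of Marcus, Spielman, and Srivastava [12]. It states that for each $\delta>0$, the index set of any Hermitian matrix $G$ with zero diagonal can be split into a number of classes bounded in terms of $\delta$ alone, such that the principal submatrix of each class has norm at most $\delta\|G\|$.

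The following lemma transfers this from principal submatrices to Schur complements.

**Lemma 4.2.** *Let $0<\varepsilon<1$, $\eta=1-\varepsilon$, and $\lambda=1-\eta^2/16$. There is $N=N(\varepsilon)$ with the following property. If $E$ is skew-Hamiltonian and $\|E\|\le\rho$ with $0<\rho\le\varepsilon$, then its pairs can be split into at most $N$ classes such that, when the classes of $I+E$ are eliminated one after another, each pivot block has the form $c_i(I+E_i)$ with*
$$c_i>0,\qquad E_i^+=E_i,\qquad\|E_i\|\le\lambda\rho .$$

*Proof.* Put $\delta=\eta^3/48$. The diagonal $2\times 2$ blocks of $E$ are $t_jI_2$ with real $|t_j|\le\rho$. Removing them leaves a matrix $\sum_{a,b=1}^2E^{ab}\otimes e_ae_b^T$, where each $E^{ab}$ has zero diagonal and norm at most $2\rho$.

Write each $E^{ab}$ as $G_1+\mathrm iG_2$ with $G_1,G_2$ Hermitian. Pave the resulting eight matrices with parameter $\delta/32$, and take the common refinement. Refine once more so that the $t_j$ within a class differ by at most $\delta\rho/2$. We obtain at most $N(\varepsilon)$ classes and real numbers $|a_i|\le\rho$ such that the principal submatrix of class $i$ satisfies $\|E_{ii}-a_iI\|\le\delta\rho$.

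Fix $i$. Let $E'$ be the principal submatrix of $E$ for the classes $1,\dots,i$, with $E_{ii}$ replaced by $a_iI$. Then
$$\|E'\|\le\sigma:=(1+\delta)\rho\le1-\eta/2.$$
Let $\phi=\Phi_{E'/\sigma}$, with class $i$ as the second block. The $i$-th pivot block of $I+E$ differs from $I+\sigma\phi(\sigma)$ by $E_{ii}-a_iI$. By Lemma 2.1, $\|\phi\|\le1$ in the unit disk. Moreover, $\phi(0)=bI$ with $b=a_i/\sigma\in(-1,1)$.

By von Neumann's inequality, $w=(\phi-bI)(I-b\phi)^{-1}$ also has norm at most one. As $w(0)=0$, the Schwarz lemma gives $\|w(\sigma)\|\le\sigma$. The inverse map $\xi\mapsto(b+\xi)/(1+b\xi)$ takes the disk $|\xi|\le\sigma$ onto the disk with center and radius
$$c=\frac{b(1-\sigma^2)}{1-b^2\sigma^2},\qquad s=\frac{\sigma(1-b^2)}{1-b^2\sigma^2}.$$
A second use of von Neumann's inequality gives $\|\phi(\sigma)-cI\|\le s$.

Set $c_i=1+\sigma c\in[\eta/2,2]$. A direct calculation shows that
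$$c_i-s=\frac{(1-\sigma)\bigl(1+\sigma b^2+\sigma(1+\sigma)b\bigr)}{1-b^2\sigma^2}\ge(1-\sigma)^2\ge\frac{\eta^2}4,$$
where we used $b^2+(1+\sigma)b\ge b^2-2|b|\ge-1$. Hence the pivot block equals $c_i(I+E_i)$ with
$$\|E_i\|\le\frac{\sigma s+\delta\rho}{c_i}\le\Bigl((1+\delta)\Bigl(1-\frac{\eta^2}8\Bigr)+\frac{2\delta}\eta\Bigr)\rho\le\Bigl(1-\frac{\eta^2}{8}+\frac{3\delta}{\eta}\Bigr)\rho=\lambda\rho .$$
Eliminating pairs preserves the skew-Hamiltonian structure, so $E_i^+=E_i$. $\square$

**Theorem 4.3.** *For each $0<r<1$, there is a constant $C(r)$ with the following property. For all $k\le n$, all $X\in\mathrm{Sp}(2k,2n)$, and all tangent vectors $Z$ at $X$ with $\|Z\|\le r$, some pair permutation $P$, depending on $Z$, satisfies*
$$\|\mathrm{sf}((X+Z)P)\|\le C(r)\|X\|.$$

*Proof.* For a skew-Hamiltonian $E$ with $\|E\|<1$, consider the factorizations $P^T(I+E)P=LDU$ with unit block triangular $L,U$ and block diagonal $D$. Let $\nu_k(\rho)$ be the supremum of $\min_P\|U^{-1}\|$ over all such $E$ with at most $k$ pairs and $\|E\|\le\rho$.

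Let $0<\rho\le\varepsilon$, order the classes of Lemma 4.2 consecutively, and let $U_c$ be the unit upper triangular factor for this coarse block structure. The nonzero part of the $i$-th block column of $U_c^{-1}-I$ is $-(I+E_{<i,<i})^{-1}E_{<i,i}$. Therefore
$$\|U_c^{-1}\|\le1+\sqrt N\rho/\eta .$$
The same estimate with single pairs as classes gives $\nu_k(\rho)\le1+\sqrt k\rho/\eta$.

Reordering within the classes only conjugates $U_c$ and the pivot blocks by permutations. Moreover, $U=\operatorname{diag}(U_i)\,U_c$, where $U_i$ is the unit upper factor of the $i$-th pivot block, and $U_i$ does not depend on the scalar $c_i$. Choosing the best order in each class yields
$$\nu_k(\rho)\le(1+\sqrt N\rho/\eta)\,\nu_k(\lambda\rho).$$
We iterate this inequality and use $\limsup_{\rho\to0}\nu_k(\rho)\le1$ to obtain
$$\nu_k(\varepsilon)\le\exp\Bigl(\frac{\sqrt N\,\varepsilon}{\eta(1-\lambda)}\Bigr).$$
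For the point $XP$ and the tangent vector $ZP$, Lemma 2.2 gives $V=U^{-1}D^{-1/2}$ with $\|D^{-1/2}\|\le\eta^{-1/2}$. Now apply (2). $\square$

**Remark 4.4.** A uniformly random pair permutation does not achieve such a bound. Fix $p$, and let $H$ contain $\lfloor k/(2p)\rfloor$ diagonal copies of the leading $4p\times4p$ block in (3), built from Lemma 3.4. In each copy, the first $p$ pairs keep their relative order with probability $1/p!$, independently of the other copies. Lemma 3.3 applies to any such copy after relabeling. Hence $\|S\|\ge((p+1)/2)^\gamma$ with probability tending to one as $k\to\infty$, and $p$ is arbitrary.

## 5. A randomized SR retraction

The constant in Theorem 4.3 is very large, and we make no claim about the cost of finding the permutation. A simpler remedy is to mix the columns. For an orthosymplectic $Q\in\mathbb R^{2k\times2k}$, define
$$\mathcal R^Q_X(Z)=\mathrm{sf}\bigl((X+Z)Q\bigr)Q^T=\mathcal R^{\rm SR}_{XQ}(ZQ)\,Q^T.$$
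The second expression shows that $\mathcal R^Q$ is a retraction whose domain contains the open unit ball. It costs two additional matrix products, that is, $O(nk^2)$ operations.

For each fixed $Q$, its growth factor is still $\Gamma(k,n,r)$. We therefore draw $Q$ from the Haar measure on the orthosymplectic group, which is the real form of the unitary group $\mathrm U(k)$.

We need three standard facts, see for example [19]. In the first two, $u$ is uniform on the unit sphere of $\mathbb R^d$.

- **(P1)** $\mathbb E\,\mathrm e^{a^Tu}\le\mathrm e^{\|a\|^2/(2d)}$ for all $a\in\mathbb R^d$.
- **(P2)** If $f$ is $L$-Lipschitz, then $\mathbb P(|f(u)-\mathbb Ef(u)|>s)\le2\mathrm e^{-c_0ds^2/L^2}$ with an absolute constant $c_0>0$.
- **(P3)** There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|G\|\le2\max_{x,y\in\mathcal N}x^TGy$ for all $G\in\mathbb R^{d\times d}$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $2\le k\le n$ and $0<r<1$. Fix $X\in\mathrm{Sp}(2k,2n)$ and a tangent vector $Z$ at $X$ with $\|Z\|\le r$. If $Q$ is Haar distributed, then*
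$$\|\mathcal R^Q_X(Z)\|\le\frac{C\,\|X\|}{(1-r^2)^2}$$
*with probability at least $1-2\mathrm e^{-\sqrt k}$.*

*Proof.* Write $J=J_{2k}$. Since $Q$ commutes with $J$, its pairs have the form $[u_j,J^Tu_j]$. Let $\mathcal H_j$ be the span of the first $j$ pairs. This space is determined by $u_{j+1},\dots,u_k$, and given these vectors, $u_j$ is uniform on its unit sphere.

Let $A$ be as in (1), and let $K_j$ be its orthogonal compression to $\mathcal H_j$. Put
$$t=\frac{\operatorname{tr}A}{2k}\ge\eta,\qquad \Delta_j=\|K_j-tI\|,\qquad B_j=K_j^{-1}-t^{-1}I,$$
and extend $B_j$ by zero on $\mathcal H_j^\perp$. Then $\Delta_j$ is nondecreasing in $j$, and $\|B_j\|\le\Delta_j/\eta^2$.

We apply Lemma 2.2 at $XQ$ and $ZQ$, where $A$ is replaced by $Q^TAQ$. It shows that the $j$-th pair of $QV$ is $\sqrt{d_j}\,K_j^{-1}[u_j,J^Tu_j]$. Hence
$$\|V\|\le\sqrt2\,(\eta^{-1}+\|G\|), \tag{6}$$
where $G$ is the matrix whose $j$-th pair is $B_j[u_j,J^Tu_j]$.

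First, we bound $\Delta_j$. The matrix $E_0=A-tI$ has trace zero and norm at most $2$, and $E_0J$ is skew-symmetric. Fix unit vectors $x,y$, and write $y=ax+bJx+y'$ with $y'$ orthogonal to $x$ and $Jx$. With $u=Qx$,
$$x^TQ^TE_0Qy=a\,u^TE_0u+u^TE_0Qy'.$$
The first term is a $4$-Lipschitz function of the uniform vector $u$ and has mean zero. Given $u$, the vector $Qy'$ is uniform on a sphere of radius at most one in a subspace of dimension $2k-2$. By (P2), there is an absolute constant $c_1>0$ with
$$\mathbb P(|x^TQ^TE_0Qy|>s)\le4\mathrm e^{-c_1ks^2}.$$
Applying (P3) to the leading $2j\times2j$ submatrix of $Q^TE_0Q$, we find an absolute constant $C_1$ such that the event
$$\mathcal E_j=\bigl\{\Delta_j\le C_1\sqrt{j/k}\bigr\}$$
fails with probability at most $\mathrm e^{-2j}$.

Let $\ell=\lceil\sqrt k\,\rceil$. With probability at least $1-\mathrm e^{-\sqrt k}$, all $\mathcal E_j$ with $\ell\le j\le k$ hold. In that case, the first $\ell-1$ pairs of $G$ together have Frobenius norm at most
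$$\sqrt{2(\ell-1)}\;\Delta_\ell/\eta^2\le2C_1/\eta^2.$$

Second, we treat the remaining pairs. Let $\chi_j$ be the indicator of $\mathcal E_j$ for $j\ge\ell$, and let $\chi_j=0$ for $j<\ell$. Let $G'$ be obtained from $G$ by multiplying its $j$-th pair by $\chi_j$. For fixed unit vectors $x,y$,
$$x^TG'y=\sum_{j=1}^ka_j^Tu_j,\qquad a_j=\chi_j\,(y_{2j-1}I+y_{2j}J)B_j^Tx .$$
The vector $a_j$ is determined by $u_{j+1},\dots,u_k$, and
$$\|a_j\|^2\le(y_{2j-1}^2+y_{2j}^2)\,\frac{C_1^2\,j}{k\eta^4}.$$
We integrate over $u_1,u_2,\dots,u_k$ in this order, using (P1) with $d=2j$ at step $j$. The factor $j$ cancels, and for every real $\tau$,
$$\mathbb E\exp(\tau\,x^TG'y)\le\exp\Bigl(\frac{\tau^2C_1^2}{4k\eta^4}\Bigr).$$
Markov's inequality then gives $\mathbb P(x^TG'y>4C_1/\eta^2)\le\mathrm e^{-16k}$. By (P3), $\|G'\|\le8C_1/\eta^2$ except with probability at most $9^{4k}\mathrm e^{-16k}\le\mathrm e^{-k}$.

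Combining the two parts, we have $\|G\|\le10C_1/\eta^2$ with probability at least $1-2\mathrm e^{-\sqrt k}$. The theorem follows from (6) and (2). $\square$

The step must not depend on $Q$. In an iterative method, this can be ensured by drawing a new $Q$ after each search direction has been computed.

## 6. Conclusion

We have determined the growth factor of the SR retraction inside the unit ball up to absolute constants. The domain established in [10] is independent of the dimension, but the size of the retraction on it is not. Table 1 summarizes the effect of the modifications considered here.

*Table 1. Growth in the spectral norm for steps with $\|Z\|\le r<1$, where $2\le k\le n$ and $\gamma=\frac1\pi\arcsin r^2$.*

| Variant | Growth | Result |
|---|---|---|
| Given order, normalization of [10] or the best normalization | $\Theta(k^\gamma/\sqrt{1-r^2})$ in the worst case | Theorem 3.5 |
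| Complete pivoting, any normalization | at least $c(r)(k/\log k)^\gamma$ in the worst case, for $k\ge k_0(r)$ | Theorem 4.1 |
| Best order of the pairs | at most $C(r)$ | Theorem 4.3 |
| Random orthosymplectic mixing | at most $C(1-r^2)^{-2}$ for a fixed step, with probability at least $1-2\mathrm e^{-\sqrt k}$ | Theorem 5.1 |

The exponent is about $0.08$ for $r=1/2$ and tends to $1/2$ as $r\to1$. The lower bounds thus matter mainly for long steps and large $k$, and they do not conflict with the convergence result or the experiments in [10]. We have not determined whether the logarithm in Theorem 4.1 can be removed, nor the best dependence on $r$ in Theorems 4.3 and 5.1. The growth of other algorithms built on the SR decomposition [5] is also outside the scope of these results.

## References

[1] K. I. Babenko, On conjugate functions, Dokl. Akad. Nauk SSSR 62 (1948) 157–160.

[2] P. Benner, R. Byers, H. Faßbender, V. Mehrmann, D. Watkins, Cholesky-like factorizations of skew-symmetric matrices, Electron. Trans. Numer. Anal. 11 (2000) 85–93.

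[3] J. R. Bunch, A note on the stable decomposition of skew-symmetric matrices, Math. Comp. 38 (1982) 475–479.

[4] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017) 649–655.

[5] J. Della Dora, Numerical linear algorithms and group theory, Linear Algebra Appl. 10 (1975) 267–283.

[6] H. Faßbender, M. Rozložník, On the conditioning of factors in the SR decomposition, Linear Algebra Appl. 505 (2016) 224–244.

[7] H. Faßbender, M. Rozložník, S. Singer, Nearly optimal scaling in the SR decomposition, arXiv:2004.03288 (2020).

[8] M. Feischl, Inf-sup stability implies quasi-orthogonality, Math. Comp. 91 (2022) 2059–2094.

[9] B. Gao, N. T. Son, P.-A. Absil, T. Stykel, Riemannian optimization on the symplectic Stiefel manifold, SIAM J. Optim. 31 (2021) 1546–1575.

[10] B. Gao, N. T. Son, T. Stykel, Optimization on the symplectic Stiefel manifold: SR decomposition-based retraction and applications, arXiv:2211.09481 (2022).

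[11] T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265 (2026).

[12] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182 (2015) 327–350.

[13] C. A. McCarthy, J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, Comm. Pure Appl. Math. 18 (1965) 191–201.

[14] P. Oswald, W. Zhou, Random reordering in SOR-type methods, Numer. Math. 135 (2017) 1207–1220; arXiv:1510.04727.

[15] Z. Peng, B. Gao, Generalized quadratic matrix manifolds: Riemannian geometry and computations, arXiv:2610.28159 (2026).

[16] D. Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc. 127 (1967) 179–203.

[17] M. N. Spijker, S. Tracogna, B. D. Welfert, About the sharpness of the stability estimates in the Kreiss matrix theorem, Math. Comp. 72 (2003) 697–713.

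[18] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785 (2026).

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
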